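# A Short Proof of the Localization Guarantee for Causal-RuLSIF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change point detection asks when the law of a time series shifts. For discrete-valued series, the Causal-RuLSIF algorithm of Gao, Addanki, Yu, Rossi and Kocaoglu locates a shift in a single causal mechanism by maximizing an estimated relative Pearson divergence over sliding windows. Their main theorem bounds the probability that the estimate lies within one window length of the change. Its proof rests on asymptotic expansions for the mean and variance of the RuLSIF estimator. We give a three-step proof whose only outside ingredient is Hoeffding's inequality. Once all symbol frequencies are accurate, no function scores well on a window without a change, while the true density ratio scores well on a window with one. The fitted ratio never has to be analyzed. The argument gives an explicit, exponentially small error probability. It also replaces the original signal assumption, which no pair of distributions satisfies, by the requirement that the two distributions differ.

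## 1 INTRODUCTION

Change point analysis looks for the times at which a data-generating process is altered. In a multivariate series, one may care about the **causal mechanism** of one component, meaning its conditional law given its parents, rather than the **joint distribution** of all components. Gao et al. (2025) address this problem with Causal-RuLSIF. The algorithm groups the observations of a component by the values of its parents and slides a window along each group. It reports the window whose two halves have the largest estimated divergence.

The main guarantee for the method is their Theorem 4.2, a confidence bound for the estimated change point. The apparent difficulty is that each window's score comes from a fitted kernel model, so one seems to need the sampling theory of that fit. However, the score is a value of the same quadratic functional that the fit optimizes. An upper bound then follows by completing a square, and a lower bound by trying one candidate.

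The contributions of this paper are the following:

- We prove the theorem of Gao et al. (2025) for the kernel RuLSIF estimator, using none of their lemmas and no asymptotic theory of density-ratio estimation.
- The same proof gives a finite-sample exponential bound under a weaker signal assumption. The weakening matters, because their Assumption A9 cannot hold as printed (Appendix A.1). Our proof makes no use of that defect.

## 2 RELATED WORK

RuLSIF is due to Yamada et al. (2013), who also derived its convergence rate and asymptotic variance. Liu et al. (2013) applied it to sliding windows. Gao et al. (2025) combined it with causal discovery and stated the localization theorem considered here. Theirs is the closest work, and we know of no other proof of that theorem.

The tools we use are standard. Showing that a scan statistic is small away from a change and large near it is the usual route to localization, and Gao et al. take it too. See Niu and Zhang (2012) for an exponential bound in the Gaussian mean model, and Song (2026, Section 3.1) for the general scheme. The variational form of a divergence comes from Keziou (2003) and Nguyen et al. (2010), and its connection to RuLSIF is noted by Yamada et al. (2013) and Liu et al. (2013). Comparing a penalized optimizer with the true function is the "basic inequality" of M-estimation (van de Geer, 2000). Puchkin et al. (2022) give non-asymptotic bounds for an online detector that also maximizes a discrepancy between two samples.

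What we add is the observation that, on a finite alphabet, these tools reduce the whole theorem to the relative accuracy of symbol frequencies.

## 3 CAUSAL-RuLSIF: LOCATING A CHANGE POINT IN ONE SEGMENT

This section fixes the model, the estimator and the assumptions.

### 3.1 Preliminaries

Let $D$ be a finite domain of size $s$. Unindexed sums run over $x\in D$, and inequalities between functions on $D$ are pointwise. A *time series segment* lists the values of one component at the times when its parents take one fixed configuration. The theorem concerns a single segment, which Gao et al. model as follows.

**Definition 3.1** (*Segment model*). The variables $Y_0,\dots,Y_{T_{\rm sub}-1}\in D$ are independent. The law of $Y_t$ is $p$ for $t<T_c$ and $p'$ for $t\ge T_c$. Both laws are positive, and we put
$$\mu:=\min_{x\in D}\min\{p(x),p'(x)\}>0 .$$

Positivity is a standing convention of Gao et al. (their Section 3.1 and the proof of their Lemma A.4). Appendix B treats several change points, and segments drawn directly from the structural causal model.

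**Definition 3.2** (*Windows*). Fix a half-width $n_{\rm w}$, a stride $n_{\rm st}$ and $\alpha\in(0,1]$. The windows are those sets
$$W_i=\{in_{\rm st},\dots,in_{\rm st}+2n_{\rm w}-1\},\qquad i\ge0,$$
that fit inside the segment. A window is *pure* if all its observations have the same law. Let $\hat u_i,\hat v_i$ be the empirical distributions of its two halves $W_i^1,W_i^2$, and let $u_i,v_i$ be their expectations. Define
$$q_i=(1-\alpha)u_i+\alpha v_i,\qquad \hat q_i=(1-\alpha)\hat u_i+\alpha\hat v_i,$$
$$r_i=u_i/q_i,\qquad PE_i=\tfrac12\sum q_i(r_i-1)^2 .$$

Expanding the square gives
$$\sum u_ir_i=\sum q_ir_i^2=1+2PE_i. \tag{1}$$
When $u_i=p$ and $v_i=(1-\beta_i)p+\beta_ip'$, the quantities $r_i$ and $PE_i$ are the $r_{\alpha\beta_i}$ and $PE_{\alpha\beta_i}$ of Gao et al.

**The RuLSIF score.** Let $K$ be a kernel whose Gram matrix $\mathbf K=(K(x,y))_{x,y\in D}$ has smallest eigenvalue $\kappa>0$. The Gaussian kernel of any width has this property. For $g:D\to\mathbb R$ and $\theta\in\mathbb R^{W_i^1}$, put
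$$J_i(g)=\sum\bigl(\hat u_ig-\tfrac12\hat q_ig^2\bigr)-\tfrac12,\qquad g_\theta=\sum_{t\in W_i^1}\theta_tK(\cdot,Y_t).$$
Given $\lambda\ge0$, the score of the window is
$$\widehat{PE}_i=J_i(g_{\hat\theta}),\qquad \hat\theta\in\arg\max_\theta\bigl\{J_i(g_\theta)-\tfrac\lambda2\|\theta\|_2^2\bigr\}. \tag{2}$$
This is the estimator of Yamada et al. (2013, Section 2), with $\alpha$ and $1-\alpha$ exchanged as in Gao et al. A maximizer exists whenever $\lambda>0$ or $\hat q_i>0$. If there is none, the score may be set arbitrarily.

Let $\hat\imath$ be any maximizer of $\widehat{PE}_i$, and let $\widehat T_c$ be any position in $W_{\hat\imath}$. One choice is the left endpoint $\hat\imath n_{\rm st}$, which is the window index measured in units of observations. Another is the midpoint, which the algorithm reports.

**Assumptions.** Definition 3.1 already has a single change point, as in Assumptions A7 and A8 of Gao et al. Our signal condition is the following, for some $\Delta\in(0,1]$.

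> **(S)** At least one window has $PE_i\ge\Delta$.

Their Assumption A9 implies (S) with $\Delta=1$; see Appendix A.1.

## 4 LOCALIZATION OF THE CHANGE POINT

**Overview of the proof.** With high probability, every symbol frequency in every half-window is within a factor $1\pm\Delta/10$ of its mean. The rest is deterministic. On a pure window, $J_i(g)\le\Delta/9$ for every function $g$. On the window supplied by (S), the true ratio is a candidate in (2) and forces a score of at least $\Delta/4$. The winning window is therefore not pure.

### 4.1 Theoretical Guarantees

Theorem 4.1 is the finite-sample bound. Theorem 4.2 is the main theorem of Gao et al. (2025), with weaker hypotheses. Both are proved in Appendix A.2.

**Theorem 4.1.** *Assume* (S) *and $n_{\rm w}\ge4\lambda/(\kappa^2\mu^3\Delta)$. Then*
$$\Pr\bigl(|\widehat T_c-T_c|<2n_{\rm w}\bigr)\ \ge\ 1-2sT_{\rm sub}\exp\Bigl(-\frac{n_{\rm w}\mu^2\Delta^2}{50}\Bigr).$$

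Thus, for fixed laws and fixed $\Delta$, a window length of order $\log T_{\rm sub}$ suffices. The parameter $\lambda$ need not tend to zero.

**Theorem 4.2.** *Fix $p,p',\alpha,K,\lambda$, and assume one of the following:*

*(a) condition* (S) *holds with a fixed $\Delta$, as it does under A9;*

*(b) $p\ne p'$ and $n_{\rm w}\le T_c\le T_{\rm sub}-n_{\rm w}$.*

*Then, for all sufficiently large $n_{\rm w}$,*
$$\Pr\bigl(|\widehat T_c-T_c|<2n_{\rm w}\bigr)>\Bigl(1-\frac{a_{\rm w}-2}{b_{\rm st}\log T_{\rm sub}}-\frac{a_{\rm w}}{T_{\rm sub}}\Bigr)\Bigl(1-\frac1{n_{\rm w}}\Bigr), \tag{3}$$
*where $a_{\rm w}=\lceil T_{\rm sub}/n_{\rm w}\rceil$ and $b_{\rm st}=\lfloor(\log T_{\rm sub})/n_{\rm st}\rfloor\ge1$.*

The condition $b_{\rm st}\ge1$ says only that (3) is defined. The required size of $n_{\rm w}$ does not depend on $T_{\rm sub}$, $T_c$ or $n_{\rm st}$. Case (b) shows that the guarantee holds for every change that keeps away from the ends of the segment.

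### 4.2 Comparison with the Original Proof

The original argument has five parts:

1. It imports asymptotic mean and variance formulas for $\widehat{PE}$ from Appendix B of Yamada et al. (2013).
2. It applies Chebyshev's inequality and a union bound to the pure windows (their Theorem A.2).
3. It applies Chebyshev's inequality again to windows containing the change (their Lemma A.3).
4. It shows, by differentiating twice, that the divergence increases with the mixing proportion (their Lemma A.4).
5. It multiplies the two probabilities by appeal to independence, although the windows involved can overlap.

In our proof, two elementary inequalities for $J_i$ and an explicit choice of $\theta$ replace part 1, which carries the technical weight. One use of Hoeffding's inequality replaces parts 2 and 3. Parts 4 and 5 are not needed.

## 5 CONCLUSION

The localization guarantee for Causal-RuLSIF follows from the accuracy of symbol frequencies and the definition of the estimator as an optimizer. This route needs neither the bias nor the variance of the score, and it gives an exponential bound under an attainable signal condition. Appendix C describes the limits of the result.

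---

# Supplementary Materials

## Appendix Outline

Section A.1 relates our assumptions to the original ones, and Section A.2 contains the complete proofs. Section B gives extensions, none of which is needed for Theorems 4.1 and 4.2. Section C states limitations. Throughout, we write $n=n_{\rm w}$ and $N=T_{\rm sub}$.

## A Assumptions and Proofs

### A.1 Assumptions

Gao et al. state their theorem under four assumptions. **A6** keeps the change at least $n$ positions from either end, as in case (b) of Theorem 4.2. **A7** and **A8**, in the setting of that theorem, say that there is exactly one change. **A9** asks for a window with
$$PE_i^2>\|r_i\|_\infty^2+\tfrac14\bigl((1-\alpha\beta_i)^2+\alpha^2\beta_i^2\bigr)\|r_i\|_\infty^4 .$$
Since $\|r_i\|_\infty\ge\sum q_ir_i=1$, A9 implies (S) with $\Delta=1$.

On the other hand, (1) gives $0\le PE_i\le\frac12(\|r_i\|_\infty-1)$, so no window satisfies A9. The theorem has content only under a weaker signal condition. This is why we prove it for every $\Delta\in(0,1]$ and for every pair $p\ne p'$.

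### A.2 Theoretical Guarantees

We use one published result (Hoeffding, 1963, Theorem 1). If $\bar Z$ is the average of $n$ independent $[0,1]$-valued variables and $\delta>0$, then
$$\Pr\bigl(|\bar Z-\mathbb E\bar Z|\ge\delta\bigr)\le2e^{-2n\delta^2}. \tag{4}$$

**Proof of Theorem 4.1.** Put $\varepsilon=\Delta/10\le1/10$.

*Step 1: all frequencies are accurate.* Apply (4) with $\delta=\varepsilon\mu$ to the frequency of each symbol in each block of $n$ consecutive observations. There are at most $sN$ such frequencies, and each has mean at least $\mu$. Outside an event of probability at most $2sNe^{-n\mu^2\Delta^2/50}$, all of them are therefore within a factor $1\pm\varepsilon$ of their means. Then, for every $i$,
$$(1-\varepsilon)u_i\le\hat u_i\le(1+\varepsilon)u_i,\qquad(1-\varepsilon)q_i\le\hat q_i\le(1+\varepsilon)q_i. \tag{5}$$
Assume (5) from now on.

*Step 2: pure windows score at most $\Delta/9$.* On a pure window $u_i=q_i$. For any function $g$, completing the square and using (5) gives
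$$\hat u_ig-\tfrac12\hat q_ig^2\le\frac{\hat u_i^2}{2\hat q_i}\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\hat u_i}2 .$$
Summing over $D$ and subtracting $\frac12$, we get $J_i(g)\le\varepsilon/(1-\varepsilon)\le\Delta/9$. In particular $\widehat{PE}_i\le\Delta/9$.

*Step 3: a window with $PE_i\ge\Delta$ scores at least $\Delta/4$.* By (5) and (1),
$$J_i(r_i)\ge\Bigl(1-\varepsilon-\frac{1+\varepsilon}2\Bigr)(1+2PE_i)-\frac12\ \ge\ \Delta-\frac{3\varepsilon}2(1+2\Delta)\ \ge\ \frac\Delta2 .$$
It remains to write $r_i$ in the kernel model with a small penalty. Let $\gamma=\mathbf K^{-1}r_i$. Since $0\le r_i\le u_i/\mu$, we have $\|\gamma\|_2\le1/(\kappa\mu)$. By (5), each symbol $x$ occurs $n\hat u_i(x)\ge n\mu/2$ times in $W_i^1$. Divide $\gamma(x)$ equally among these occurrences, setting $\theta_t=\gamma(Y_t)/(n\hat u_i(Y_t))$. Then $g_\theta=\mathbf K\gamma=r_i$, and
$$\frac\lambda2\|\theta\|_2^2=\frac\lambda2\sum\frac{\gamma^2}{n\hat u_i}\le\frac{\lambda}{n\kappa^2\mu^3}\le\frac\Delta4 .$$
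The optimality of $\hat\theta$ in (2) now gives
$$\widehat{PE}_i\ \ge\ J_i(g_{\hat\theta})-\tfrac\lambda2\|\hat\theta\|_2^2\ \ge\ J_i(r_i)-\tfrac\lambda2\|\theta\|_2^2\ \ge\ \Delta/4 .$$

By (S), such a window exists. Since $\Delta/4>\Delta/9$, the winning window $W_{\hat\imath}$ is not pure, so it contains $T_c$. It also contains $\widehat T_c$. Hence $|\widehat T_c-T_c|\le2n-1$. ∎

**Proof of Theorem 4.2.** Let $F$ be the first factor on the right of (3). Since $N\ge2n$, we have $a_{\rm w}\ge2$, and so $F<1$.

If $N>n^2$, then $a_{\rm w}>\sqrt N$, while $b_{\rm st}\log N\le(\log N)^2$. Thus $F<0$ for large $n$, and (3) is trivial. We may therefore assume $N\le n^2$.

In case (a), for large $n$, Theorem 4.1 bounds the probability of failure by $2sn^2e^{-n\mu^2\Delta^2/50}\le1/n$. The left side of (3) is then at least $1-1/n>F\cdot(1-1/n)$.

Case (b) reduces to case (a). Since $b_{\rm st}\ge1$, we have $n_{\rm st}\le\log N\le2\log n\le n/2$ for large $n$. The window with index $i=\lfloor(T_c-n)/n_{\rm st}\rfloor$ fits in the segment. It has $u_i=p$ and $v_i=(1-\beta)p+\beta p'$, where $\beta>1-n_{\rm st}/n\ge\frac12$. Since $q_i\le1$,
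$$PE_i=\frac12\sum\frac{(u_i-q_i)^2}{q_i}\ \ge\ \frac{\alpha^2}8\|p-p'\|_2^2 .$$
The right side is a fixed number in $(0,1]$, which we take as $\Delta$. ∎

Gao et al. also use two variants of the statement, and this proof covers both.

- In their proof, $a_{\rm w}$ and $b_{\rm st}$ are constants with $N=a_{\rm w}n$ and $n_{\rm st}=b_{\rm st}\log N$. Then $F<1$, $N\le n^2$ and $n_{\rm st}\le n/2$ for large $n$, which is all we used.
- They remark that the signal threshold may decay like $n^{-1/2+\eta}$, with $0<\eta<\frac12$, at a lower confidence level. For $\Delta$ of that order, Theorem 4.1 still applies for large $n$. When $N\le n^2$, its failure bound is at most $2sn^2e^{-cn^{2\eta}}\le1/n$ for some $c>0$. So (3) holds with no loss of confidence.

## B Extensions

**Other versions of RuLSIF.** Step 2 holds for every function $g$. Step 3 needs only a nonnegative penalty and a model that contains $r_i$ with penalty at most $\Delta/4$. The proof therefore also covers an unpenalized, correctly specified parametric model. Since both steps are deterministic given (5), $K$ and $\lambda$ may be chosen separately in each window by cross-validation over a fixed finite grid. One then uses the smallest $\kappa$ and the largest $\lambda$ in Theorem 4.1.

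Yamada et al. also propose the score $\frac12\sum\hat u_ig_{\hat\theta}-\frac12$. Stationarity of the objective in (2) under rescaling of $\hat\theta$ gives
$$\sum\hat u_ig_{\hat\theta}=\sum\hat q_ig_{\hat\theta}^2+\lambda\|\hat\theta\|_2^2 .$$
That score thus equals $J_i(g_{\hat\theta})-\frac\lambda2\|\hat\theta\|_2^2$, and it obeys the bounds of Steps 2 and 3.

**Multiple change points.** Steps 1–3 do not use the number of changes, provided $\mu$ bounds all the laws from below. Consider any stretch of the segment that contains exactly one change and a window with $PE_i\ge\Delta$. On the event (5), the best window within that stretch contains that change. This holds for all such stretches at once.

**Segments of the structural causal model.** When a segment is extracted from a series of length $T$, both $T_{\rm sub}$ and $T_c$ are random, and conditioning on them can destroy independence. Only Step 1 is affected.

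Let $\mathcal F_t$ be the history of the whole series up to time $t$. Suppose $X^j_t$ is a function of lagged parents and of noise independent of $\mathcal F_{t-1}$, with one change of mechanism. Fix a set of lagged variables containing the parents under both mechanisms, and fix one configuration of that set. Let $p,p'$ be the two conditional laws given this configuration. Let $t_0<t_1<\cdots$ be the times at which it occurs, with $t_k=T+1$ once these are exhausted.

For $t_k\le T$, put $Y_k=X^j_{t_k}$, and let $\pi_k\in\{p,p'\}$ be the law in force at time $t_k$. Define $u_i,v_i$ as the averages of $\pi_k$ over the two halves of $W_i$. For $x\in D$, set
$$Z_k=\mathbf 1\{Y_k=x\}-\pi_k(x)\quad\text{if }t_k\le T,\qquad Z_k=0\quad\text{otherwise}.$$
Because $\{t_k=t\}\in\mathcal F_{t-1}$, the $\sigma$-fields $\mathcal G_k=\mathcal F_{t_k-1}$ form a filtration, and $Z_k$ is $\mathcal G_{k+1}$-measurable. Given $\mathcal G_k$, the variable $Z_k$ has mean zero and lies in an interval of length one. Bound (4) holds for the average of $n$ consecutive martingale differences of this kind (Hoeffding, 1963; Azuma, 1967). A union bound over $s$ symbols and at most $T$ blocks gives (5). Hence, for $n\ge4\lambda/(\kappa^2\mu^3\Delta)$,
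$$\Pr\bigl(\text{(S) holds and }|\widehat T_c-T_c|\ge2n\bigr)\le2sTe^{-n\mu^2\Delta^2/50}.$$

## C Limitations

**Finite domain.** The proof uses a finite alphabet and positive probabilities, as in the original setting. It does not cover continuous-valued series.

**Constants.** The constants were chosen to keep the proof short. The bound is uninformative at the half-width $n_{\rm w}=50$ used in the experiments of Gao et al.

**Parent sets.** Like the original theorem, our results concern a segment built from a fixed superset of the true parents. They do not account for errors in the causal discovery stage.
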